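# Tight Bounds for Secretaries with Overbooking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $\ell$-out-of-$k$ secretary problem, values arrive in random order, up to $k$ of them are accepted online, and only the best $\ell$ accepted values count. Ezra, Feldman and Nehama showed that for $k\gg\ell$ the optimal loss (one minus the competitive ratio) lies between $e^{-k}$ and roughly $e^{-k/(2\ln\ell)}$.

We show that the logarithm is necessary, even for randomized algorithms that see the numerical values. In the worst case over the number of arrivals, and for all $k\ge\ell$, the optimal loss is
$$\ell^{-1/2}\exp\left(-\Theta\left(\min\left\{\frac{(k-\ell)^2}{\ell},\ \frac{k-\ell}{\ln 2\ell}\right\}\right)\right)$$
up to constant factors. For each fixed $\ell$ we also find the exact exponent. The loss is $e^{-k/\kappa_\ell}$ up to a factor polynomial in $k$, where $\kappa_\ell$ is given by an explicit recursion and grows as $\ln\ell+\frac12\ln\ln\ell+O(1)$.

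## 1 Introduction

An employer with $\ell$ positions meets candidates one at a time, in random order. If every offer is final, the best possible guarantee is a $1-\Theta(1/\sqrt\ell)$ fraction of the value of the best $\ell$ candidates [Kle05]. Suppose now that the employer may make $k\ge\ell$ offers and withdraw $k-\ell$ of them at the end. How quickly does the loss fall as $k$ grows?

**Overbooking.** Ezra, Feldman and Nehama [EFN18] introduced this model and studied it in two settings. In the prophet setting, values are independent and the order is adversarial. There, one sample from each distribution gives loss at most $4\ell e^{-(k-\ell)^2/(32k)}$. In the secretary setting, values are adversarial and the order is random. There, for $k\ge 8\ell$ and sufficiently many arrivals, their algorithm has loss at most
$$\ell\, e^{-\frac{k-8\ell}{2+2\ln\ell}}+e^{-k/6}.$$
They also showed that the secretary loss cannot go below $e^{-k}$ as the number of arrivals grows.

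**The logarithmic gap.** The factor $\ln\ell$ appears neither in the prophet guarantee nor in the impossibility result, so it could have been an artifact of the algorithm. We show that it belongs to the problem. For example, at $k=2\ell$ the single-sample prophet loss is $e^{-\Omega(\ell)}$, whereas the optimal secretary loss is $e^{-(1+o(1))\ell/\ln\ell}$.

### 1.1 Our Model

An instance consists of $n$ non-negative values, presented in uniformly random order. An algorithm knows $n$, sees the values, and may randomize. It accepts or rejects each element on arrival and never accepts more than $k$.

Write $\mathrm{top}^\ell(W)$ for the sum of the $\ell$ largest values in a set $W$, or of all of them if $|W|<\ell$. An algorithm that accepts the set $W$ on instance $I$ has *loss*
$$1-\mathbb E[\mathrm{top}^\ell(W)]/\mathrm{top}^\ell(I).$$
Let $\varepsilon_n(\ell,k)$ be the infimum over algorithms of the worst loss on $n$ elements. We study
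$$\varepsilon(\ell,k)=\sup_n\varepsilon_n(\ell,k).$$
Thus our algorithms work for every $n$, and our impossibility results hold when $n$ is large in terms of $k$.

Throughout, $r=k-\ell$ is the number of returns and $H=\sum_{j\le\ell}1/j$. The *relative rank* of an element is its rank among the elements seen up to and including it, with rank 1 the best. Our algorithms break ties by independent random priorities.

### 1.2 Our Results and Techniques

Table 1 summarizes the bounds. The constants $c,C>0$ are absolute, and
$$\psi=\min\{r^2/\ell,\ r/H\}.$$

| | Achievable loss | Unavoidable loss |
|---|---|---|
| [EFN18] | $\ell e^{-\frac{k-8\ell}{2+2\ln\ell}}+e^{-k/6}$ | $e^{-k}$ |
| Theorem 1.1 | $C\ell^{-1/2}e^{-c\psi}$ | $c\,\ell^{-1/2}e^{-C\psi}$ |
| Theorem 1.2 | $2^\ell k\,e^{-k/\kappa_\ell}$ | $(2k)^{-C\ell}e^{-k/\kappa_\ell}$ |

*Table 1: Bounds on $\varepsilon(\ell,k)$.*

The first theorem covers every number of returns.

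**Theorem 1.1 [all parameters].** *For all $k\ge\ell\ge1$,*
$$c\,\ell^{-1/2}e^{-C\psi}\le\varepsilon(\ell,k)\le C\ell^{-1/2}e^{-c\psi}.$$
*Moreover, if $\ell\to\infty$ and $r\ln\ell/\ell\to\infty$, then*
$$\ln\frac1{\varepsilon(\ell,k)}=(1+o(1))\frac{k-\ell}{\ln\ell}.$$

So when $\ell$ and $k/\ell$ are both large, the exponent achieved in [EFN18] can be improved by a factor of $2+o(1)$ and no more.

The main difficulty is that the algorithm sees values. The usual way to make values useless is to spread them very far apart. But then only the maximum matters, and the problem becomes the case $\ell=1$, which has no logarithm. A hard instance must keep its top $\ell$ values comparable and still separate them noticeably.

We use the values $\ln\frac{N+1}{a}$ for $a=1,\dots,N$. We compare this instance with sub-instances in which all but at most $\ell$ of the best $R$ values have been deleted. A rejection that is harmless on the full instance is a real mistake on some of these. Averaging over $R$ shows that, up to polynomial factors, every algorithm pays as much for a rejection as one that sees only ranks (Lemma 2.4).

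The second theorem identifies the exponent. Set $\theta_\ell=1$, and for $j=\ell-1,\dots,0$ let $\theta_j\in(0,\theta_{j+1})$ solve
$$\frac{je^{\theta_j}+1}{\theta_j}=\frac{(j+1)e^{\theta_{j+1}}}{\theta_{j+1}}.\tag{1}$$
The solution exists and is unique, because the left side decreases from $\infty$ on $(0,1]$ and is smaller than the right side at $\theta_{j+1}$. Define $\kappa_\ell=1/\theta_0$. For example, $\kappa_1=e$, $\kappa_2\approx3.36$ and $\kappa_3\approx3.77$.

**Theorem 1.2 [exact exponent].** *For all $k\ge\ell\ge1$,*
$$(2k)^{-C\ell}e^{-k/\kappa_\ell}\le\varepsilon(\ell,k)\le2^\ell k\,e^{-k/\kappa_\ell}.$$
*As $\ell\to\infty$, $\kappa_\ell=\ln\ell+\frac12\ln\ln\ell+O(1)$.*

The algorithm uses only comparisons, so for fixed $\ell$ the values do not improve the exponent. Its thresholds depend on the remaining capacity. The matching bound runs an arbitrary algorithm on a biased order, in which high relative ranks are too frequent, and then changes measure.

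We do not determine the polynomial factor in Theorem 1.2, or the leading constant of the exponent when $r=O(\ell/\ln\ell)$.

### 1.3 Related Work

The case $\ell=1$ goes back to Gilbert and Mosteller [GM66]; see also Matsui and Ano [MA16]. Ortiz-Angel and Soto [OS26] extend it to several classes of matroids. Their single-threshold rule already has loss $O(k^{-1/(2e)}e^{-k/e})$ for $\ell=1$, and our contribution concerns $\ell\ge2$. A result of Agrawal, Shadravan and Stein [ASS19] on shortlists gives loss $\alpha$ with $O(\ell\log(1/\alpha))$ selections. Harb [Har23] improved the prophet guarantee of [EFN18] for $\ell=1$.

Buchbinder, Jain and Singh [BJS14] and Chan, Chen and Jiang [CCJ15] use linear programming to study a rank-based relative of the problem, in which $J$ choices should capture as many of the best $K$ elements as possible. Thresholds that depend on relative rank and remaining capacity appear in [CCJ15], and optimal time-threshold policies for small cases in Preater [Pre94]. These works describe optimal rank-based policies. We bound the decay of the loss, for algorithms that see values.

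General reductions from values to comparisons [MSM85, GST23] apply to payoffs that depend only on ranks. Our payoff depends on the differences between values, so we give a direct argument.

The Poisson description of relative ranks is classical [GS76]. It is also used, together with dummy elements, in [BLSV25, OS26]. Comparing the expected number of forced acceptances with $k$ is the idea behind the $e^{-k}$ bound of [EFN18].

## 2 $\ell$-out-of-$k$ Secretaries with Any Number of Returns

### 2.1 Arrival Times and Rank Clocks

Give each element an independent uniform arrival time in $(0,1)$. A *timed algorithm* sees values and arrival times, but is not told the number of elements.

**Lemma 2.1.** *(a) If a timed algorithm has loss at most $\alpha$ on every instance, then $\varepsilon(\ell,k)\le\alpha$.*

*(b) For every $N$ and every $\alpha>\varepsilon(\ell,k)$, some timed algorithm has loss at most $\alpha$ on all instances with at most $N$ elements.*

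*Proof.* For (a), draw $n$ uniform times, sort them, and attach them to the arrivals.

For (b), take a nearly optimal algorithm for $n$ elements. Feed it an element with time $t$ at position $\lceil nt\rceil$, and feed it zeros at the other positions. Stop accepting if two elements get the same position. This has probability at most $N^2/n$, and conditioned on its not happening the order is uniform. Take $n$ large. ∎

The *depth* of time $t$ is $u=\ln(1/t)$, so depth decreases as time passes. Let $S(u)$ be the set of elements of depth at least $u$, that is, those seen by time $e^{-u}$.

Depths are independent exponential variables, so as $u$ increases each element leaves $S(u)$ at rate 1. We can therefore generate the input from independent rate-1 Poisson *clocks* $j=1,\dots,n$ on $(0,\infty)$. When clock $j$ rings at $u$, the $j$-th best element of $S(u)$ leaves. This element arrives at time $e^{-u}$ with relative rank $j$. If $|S(u)|<j$, the ring is *void*. We call this law $P$.

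Later we also use clocks with deterministic rates $\lambda_j(u)$. Let $\Pi_{>u}$ denote the rings deeper than $u$. For any rates, three facts hold.

- $S(u)$ is determined by the rings at depths below $u$, so it is independent of $\Pi_{>u}$.
- At a ring $(j,u)$, everything the algorithm has seen is determined by $(j,u,S(u),\Pi_{>u})$.
- By the Mecke formula [LP18, Theorem 4.1], for every $\phi\ge0$,
$$\mathbb E\sum_{\text{rings }(j,u)}\phi(j,u,S(u),\Pi_{>u})=\sum_j\int_0^\infty\lambda_j(u)\,\mathbb E\,\phi(j,u,S(u),\Pi_{>u})\,du.\tag{2}$$

Define
$$p_j(u)=\Pr[\mathrm{Bin}(\ell,e^{-u})\ge j].$$
We may assume $n\ge\ell$ by adding zeros. Then $p_j(u)$ is the probability under $P$ that the $j$-th best element of $S(u)$ exists and is among the top $\ell$ overall. Hence, for a rule that decides on a ring using only $(j,u,\Pi_{>u})$, Eq. (2) gives
$$\mathbb E[\text{number of top-}\ell\text{ elements rejected}]=\sum_{j\le\ell}\int_0^\infty p_j(u)\Pr[\text{the rule rejects }(j,u)]\,du.\tag{3}$$

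### 2.2 Algorithm Based on Time Thresholds

The following is a timed version of the algorithm of [EFN18], with different breakpoints. For $s\ge1$ and $j\le\ell$, put
$$w_j=\frac sj+\sqrt{\frac{2s}j},\qquad b_j=\ln\frac\ell j+w_j.$$

**Algorithm ($\mathtt{ALG}^s$).**
- An element *qualifies* if it has relative rank $j\le\ell$ and depth at most $b_j$.
- Accept the first $k$ qualifying elements.

**Theorem 2.2.** *If $d=r-sH-\sqrt{8s\ell}\ge0$, then $\mathtt{ALG}^s$ has loss at most*
$$\frac{4e^{-s}}{\sqrt\ell}+\min\left\{1,\frac{7\sqrt k}\ell\right\}e^{-d^2/(2k)}.$$

*Proof.* A top-$\ell$ element is missed only if it fails to qualify or arrives after the capacity is used up.

*Failing to qualify.* Let $h(w)=w-1+e^{-w}$. The Chernoff bound gives $p_j(\ln(\ell/j)+w)\le e^{-jh(w)}$ for $w\ge0$. The function $h$ is convex, with $h(w)\ge w^2/(2+w)$ and $h'(w)\ge w/(1+w)$. The first of these bounds gives $jh(w_j)\ge s$. Using the tangent to $h$ at $w_j$,
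$$\int_{b_j}^\infty p_j(u)\,du\le\frac{e^{-s}}{jh'(w_j)}\le e^{-s}\left(\frac1j+\frac1{\sqrt{2sj}}\right).$$
Let $q_a$ be the probability that the $a$-th best element fails to qualify. By Eq. (3), $\sum_{a\le\ell}q_a\le4\sqrt\ell\,e^{-s}$.

At time $t$ this element has relative rank $1+\mathrm{Bin}(a-1,t)$, and $b_j$ decreases in $j$. So $q_a$ is non-decreasing in $a$, while the values $v_a$ are non-increasing. Chebyshev's sum inequality gives
$$\sum_{a\le\ell}v_aq_a\le\frac{4e^{-s}}{\sqrt\ell}\sum_{a\le\ell}v_a.$$

*Running out of capacity.* Fix an element and condition on its arrival time $t=e^{-u}$. Apply the clock description to the other elements. The number of earlier qualifiers is dominated by a Poisson variable with mean $\Lambda(u)=\sum_j(b_j-u)^+$. We have
$$\Lambda(0)\le\ln(\ell^\ell/\ell!)+sH+\sqrt{8s\ell}\le k-d.$$
Also $b_j\ge2/5$ for $j\le\lceil\ell/2\rceil$, and $u\ge1-t$. Therefore
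$$\Lambda(0)-\Lambda(u)=\sum_j\min\{b_j,u\}\ge\ell(1-t)/5.$$
For $\mu\le k$ we have $\Pr[\mathrm{Poi}(\mu)\ge k]\le e^{-(k-\mu)^2/(2k)}$. So the element finds no capacity with probability at most
$$\int_0^1\exp\left(-\frac{(d+\ell z/5)^2}{2k}\right)dz\le\min\left\{1,\frac{7\sqrt k}\ell\right\}e^{-d^2/(2k)}.\qquad∎$$

### 2.3 Impossibility Results

**Theorem 2.3.** *There is an absolute $c>0$ such that $\varepsilon(\ell,k)\ge c\,k^{-10}e^{-(k-\ell)/H}$ for all $k\ge\ell\ge1$.*

The hard instance has elements $[N]=\{1,\dots,N\}$ with values
$$v_a=\ln\frac{N+1}a.$$
Put $v_{N+1}=0$ and $L=\ln(N+1)$. Fix a timed algorithm with loss at most $\alpha$ on every sub-instance of $[N]$.

Call a ring *wasted* if it is void or its element is rejected. Let $f(j,u,S,\Pi_{>u})$ be the probability, over the algorithm's coins, that a ring $(j,u)$ is wasted, given $S(u)=S$ and $\Pi_{>u}$.

A set $S=\{a_1<a_2<\cdots\}$ is *$\gamma$-separated* if $|S|>\ell$ and $\ln(a_{j+1}/a_j)\ge\gamma$ for all $j\le\ell$. Write $\mathbf 1_{\rm sep}$ for the indicator that $S(u)$ is $\gamma$-separated.

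The first lemma is an analogue of Eq. (3) for algorithms that see values.

**Lemma 2.4.** *For every $\gamma>0$, on the instance $[N]$,*
$$\sum_{j\le\ell}\int_0^\infty p_j(u)\,\mathbb E_P\big[f(j,u,S(u),\Pi_{>u})\,\mathbf 1_{\rm sep}\big]\,du\le\frac{2\ell^2L^2\alpha}{\gamma^2}.$$

*Proof.* Fix $R\in[N]$ and $m\in[\ell]$. Let $A$ be a uniformly random subset of $[R]$ of size $\min\{m,R\}$, and let $I=A\cup\{R+1,\dots,N\}$. For every set $W$,
$$\mathrm{top}^\ell(W)=\int_0^\infty\min\big\{\ell,\ |\{a\in W:v_a>y\}|\big\}\,dy.$$
For $y\ge v_{R+1}$, the elements of $I$ above $y$ all lie in $A$, and $|A|\le\ell$. So each of them that is rejected lowers the integrand by one. Since $\mathrm{top}^\ell(I)\le\ell L$, running the algorithm on $I$ gives
$$\mathbb E\sum_{a\in A\text{ rejected}}(v_a-v_{R+1})\le\ell L\alpha.\tag{4}$$

We now rewrite this in terms of the run on $[N]$. A *history* is a set $S$ of seen elements together with their arrival times. Let $a$ be its last arrival, with time $t$ and relative rank $j$. Let $a^+$ be the smallest index in $S\cup\{N+1\}$ that exceeds $a$.

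On an instance $I\supseteq S$, the history occurs with density $(1-t)^{|I|-|S|}$. Given the history, the probability that $a$ is rejected does not depend on the instance.

Consider a history with $a\le R<a^+$, so that $|S\cap[R]|=j$. If $j\le m\le R$, then $S\subseteq I$ with probability $\binom mj/\binom Rj$. The density of the history on the random instance $I$, divided by its density on $[N]$, is then
$$\frac{\binom mj}{\binom Rj}(1-t)^{m-R}=\frac{\binom mjt^j(1-t)^{m-j}}{\binom Rjt^j(1-t)^{R-j}}\ \ge\ \beta_m(j,t):=\binom mjt^j(1-t)^{m-j}.$$
The lower bound $\beta_m(j,t)$ also holds when $m>R$, since then $I=[N]$, and when $m<j$, since then $\beta_m(j,t)=0$. So Eq. (4) implies that, on $[N]$,
$$\mathbb E_P\sum_{a\text{ rejected}}\mathbf 1[a\le R<a^+]\,\beta_m(j,t)\,(v_a-v_{R+1})\le\ell L\alpha.$$

Multiply by $v_R-v_{R+1}$ and sum over $R$ and $m$. The right side becomes $\ell^2L^2\alpha$. On the left we use
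$$\sum_{R=a}^{a^+-1}(v_R-v_{R+1})(v_a-v_{R+1})\ge\int_{v_{a^+}}^{v_a}(v_a-y)\,dy=\frac12\ln^2\frac{a^+}a$$
and, with $t=e^{-u}$,
$$\sum_{m\le\ell}\beta_m(j,t)\ge\sum_{m=j}^\ell\binom{m-1}{j-1}t^j(1-t)^{m-j}=p_j(u).$$
This yields
$$\mathbb E_P\sum_{a\text{ rejected}}p_j(u)\ln^2\frac{a^+}a\le2\ell^2L^2\alpha.$$
If $S(u)$ is $\gamma$-separated and $j\le\ell$, the ring $(j,u)$ is not void and $\ln(a^+/a)\ge\gamma$. The lemma now follows from Eq. (2). ∎

The second lemma shows that the seen set is usually separated. Part (b) will be needed in Section 3.

**Lemma 2.5.** *Let $0<\delta<1$, $M=\lceil5\ell+4\ln(3/\delta)\rceil$ and $\gamma=\delta/(9M^2)$. Suppose $N\ge3Me^u$.*

*(a) Under $P$, the set $S(u)$ is $\gamma$-separated with probability at least $1-\delta$.*

*(b) Let $Q$ be a law in which clocks $1,\dots,\ell$ have deterministic rates in $[1,e]$ and all other clocks have rate 1. If $u\ge1$, then for every $F:2^{[N]}\to[0,1]$,*
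$$\mathbb E_QF(S(u))\le\delta+e^{6M}\,\mathbb E_P[F(S(u))\,\mathbf 1_{\rm sep}].$$

*Proof.* We couple the two laws. Give each element an exponential lifetime of rate 1, after which it leaves both $S^P$ and $S^Q$. In addition, at rate $\lambda_j-1$, remove the current $j$-th best element of $S^Q$ from $S^Q$ only. Consider both sets at depth $u$, and let $D=S^P\setminus S^Q$.

Elements enter $D$ at total rate at most $2\ell$, and then leave independently at rate 1. So $|D|$ is dominated by $\mathrm{Poi}(2\ell)$. Each element of $D$ has fewer than $\ell$ better elements in $S^Q$. Hence $D$ and the best $\ell+1$ elements of $S^Q$ all lie among the best $|D|+\ell+1$ elements of $S^P$.

Let $t=e^{-u}$ and $B=\lceil2M/t\rceil\le3M/t\le N$. The set $S^P$ contains each element independently with probability $t$. Each of the following events fails with probability at most $\delta/3$.

1. $|D|+\ell+1\le M$. Markov's inequality for $e^{|D|}$ bounds the failure probability by $e^{5\ell-M}$.
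2. $|S^P\cap[B]|\ge M$. The Chernoff bound gives failure probability at most $e^{-M/4}$.
3. Consecutive indices among the best $M$ elements of $S^P$ differ by at least $\delta/(3Mt)$. A geometric gap is smaller than $x$ with probability at most $tx$, and we take a union bound.

Let $\mathcal E$ be the intersection of these events. On $\mathcal E$ we have $D\subseteq[B]$. Also $S^Q$ is $\gamma$-separated, because $\ln(a'/a)\ge(a'-a)/B$ for $a<a'\le B$. Taking $Q=P$ proves (a).

For (b), $u\ge1$ gives $t\le1/2$. For every set $S$,
$$\Pr[S^Q=S,\ \mathcal E]\le\sum_{D'\subseteq[B]\setminus S}\Pr[S^P=S\cup D']\le(1-t)^{-B}\Pr[S^P=S]\le e^{6M}\Pr[S^P=S].$$
Multiply by $F(S)$, sum over separated $S$, and add $\Pr[\mathcal E^c]\le\delta$. ∎

*Proof of Theorem 2.3.* Let $s=r/H+3$. Mark the rings $(j,u)$ with $j\le\ell$ and $u\le\ln(\ell/j)+s/j$. The expected number of marked rings is $\ln(\ell^\ell/\ell!)+sH$. Since $\ell-1-\frac12\ln\ell\le\ln(\ell^\ell/\ell!)\le\ell$, this number lies in $[k+1,4k]$. At most $k$ elements are accepted, so in expectation at least one marked ring is wasted.

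At a marked ring, $p_j(u)\ge e^{-s}/2$. Indeed, $\Pr[\mathrm{Bin}(\ell,j/\ell)\ge j]\ge1/2$, because an integer mean of a binomial distribution is also its median. If each success is then kept with probability $e^{-s/j}$, the first $j$ successes are all kept with probability $e^{-s}$.

Take $\delta=1/(8k)$, take $M$ and $\gamma$ as in Lemma 2.5, and let $N=\lceil3M\ell e^s\rceil$. By Eq. (2), Lemma 2.5(a) and Lemma 2.4,
$$1\le4k\delta+2e^s\cdot\frac{2\ell^2L^2\alpha}{\gamma^2}.$$
Here $L=O(k)$ and $1/\gamma=O(k^3)$, so $\alpha\ge ck^{-10}e^{-r/H}$. Apply Lemma 2.1(b). ∎

With few returns, polynomial factors matter. For that range we adapt the standard indistinguishability argument for the $\Omega(1/\sqrt\ell)$ bound without returns (cf. [Kle05]).

**Lemma 2.6.** *If $\Delta=2r+2\lceil\sqrt\ell\rceil\le\ell/2$, then $\varepsilon(\ell,k)\ge e^{-64-16r^2/\ell}/(6\sqrt\ell)$.*

*Proof.* Instance $I_1$ has $\Delta$ ones and $\ell-\Delta$ twos. Instance $I_2$ has $\Delta$ ones and $\ell$ twos. Suppose that by time $1/2$ a timed algorithm has seen $Y$ ones and accepted $X$ of them. Its additive loss is at least $Y-X$ on $I_1$, and at least $(X-r)^+$ on $I_2$. These two expressions sum to at least $Y-r$.

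Given the number $z$ of twos seen by time $1/2$, the run up to that time has the same law on both instances. Also, $Y$ is independent of $z$. So the two expected additive losses sum to at least $\omega(\Delta/2-r)\ge\omega\sqrt\ell$, where
$$\omega=\sum_z\ \min_{m\in\{\ell-\Delta,\ell\}}2^{-m}\binom mz.$$
The entropy estimate for binomial coefficients [MS77, Chapter 10, Lemma 7] implies
$$2^{-m}\binom mz\ge(2m)^{-1/2}e^{-4(z-m/2)^2/m}.$$
The interval $[(\ell-\Delta)/2,\ell/2]$ contains at least $\sqrt\ell$ integers $z$. Summing over them gives $\omega\ge e^{-2\Delta^2/\ell}/\sqrt2$.

Both optima are at most $2\ell$, so the loss on one of the instances is at least $\omega/(4\sqrt\ell)$. Finally, $\Delta^2\le8r^2+32\ell$. ∎

*Proof of Theorem 1.1.* We start with the upper bound. If $\psi<128$, use Kleinberg's algorithm, whose loss is at most $5/\sqrt\ell$ without returns [Kle05]. Otherwise apply Theorem 2.2 with $s=\psi/128$. Then $d\ge r/2$, so $d^2/(2k)\ge\psi/16$. Also $k\le3\psi\ell$, so $\sqrt k/\ell\le\sqrt{3\psi/\ell}$. The bound follows.

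For the lower bound, first suppose $r>\ell/H$. Then $\psi=r/H>\ell/H^2=\Omega(\sqrt\ell)$, so $k=O(\psi^3)$ and Theorem 2.3 suffices. If $r\le\ell/H$, then $\psi=r^2/\ell$, and Lemma 2.6 covers all but finitely many pairs $(\ell,k)$. For those pairs $\varepsilon(\ell,k)>0$ by Theorem 2.3, and we decrease $c$.

Now let $\ell\to\infty$ and $rH/\ell\to\infty$. Then $\ln k=o(r/H)$, so Theorem 2.3 gives $\ln(1/\varepsilon)\le(1+o(1))r/H$.

For the converse, fix $\eta\in(0,1)$ and take $s=(1-\eta)r/H$. Then $\sqrt{8s\ell}=o(r)$, so eventually $d\ge\eta r/2$ and
$$\frac{d^2/(2k)}{r/H}\ge\frac{\eta^2rH}{8(\ell+r)}\to\infty.$$
Theorem 2.2 gives $\varepsilon=O(e^{-s})$. Let $\eta\to0$. ∎

## 3 The Exact Exponent

With $\theta_j$ as in Eq. (1), put $\mu_j=je^{\theta_j}$ and $c_j=\mu_j/\theta_j$ for $0\le j\le\ell$. Then
$$\theta_jc_j=\mu_j\quad(j\le\ell),\qquad\theta_jc_{j+1}=\mu_j+1\quad(j<\ell).\tag{5}$$
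In particular $0=c_0<c_1<\dots<c_\ell=\mu_\ell$, and $c_1=\kappa_\ell\ge e$.

### 3.1 Algorithm Based on the Remaining Capacity

**Algorithm ($\mathtt{ALG}_{cap}$).**
- Add sufficiently many dummy elements of value zero, ranked below all real elements, with independent uniform arrival times.
- With $m$ selections left, accept an element of relative rank $j$ at depth $u$ if and only if $j\le\ell$ and $m\ge c_ju$.

Nothing is accepted once $m=0$, so the algorithm is feasible.

**Theorem 3.1.** *$\mathtt{ALG}_{cap}$ accepts all of the top $\ell$ elements with probability at least $1-2^\ell k\,e^{-k/\kappa_\ell}$.*

*Proof.* Let $u_0=k/c_1$. Nothing deeper than $u_0$ is accepted. We analyze the idealized rule that treats void rings as arrivals too. It agrees with the algorithm whenever $|S(u_0)|\ge\ell$, and the dummies make this probability as close to 1 as we wish.

For $0\le j\le\ell$, define
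$$V_j(u,m)=\theta_jm-(\mu_j-j)u,\qquad\Phi(u,m)=\min_je^{-V_j(u,m)}.$$
Say that $(u,m)$ is in *region $j$* if $c_ju\le m<c_{j+1}u$, with no upper constraint for $j=\ell$. In region $j$ the rule accepts exactly the relative ranks $1,\dots,j$.

By Eq. (5), both $V_{j-1}$ and $V_j$ equal $ju$ when $m=c_ju$. Hence
$$V_j-V_{j-1}=(\theta_j-\theta_{j-1})(m-c_ju),$$
and so $\Phi=e^{-V_j}$ in region $j$. If $j<\ell$, then in that region we also have $V_j\le(j+1)u$.

Let $m(u)$ be the capacity left at depth $u$. In region $j$, as time passes and $u$ decreases, $\Phi$ drifts down at rate $(\mu_j-j)\Phi$ per unit of depth. Acceptances occur at rate $j$, and each multiplies $\Phi$ by at most $e^{\theta_j}$. Since $j(e^{\theta_j}-1)=\mu_j-j$, the process $\Phi(u,m(u))$ is a supermartingale as $u$ decreases. Thus
$$\mathbb E\,\Phi(u,m(u))\le\Phi(u_0,k)=e^{-u_0}\qquad(u\le u_0).$$

In region $j<\ell$, the ranks that are rejected satisfy
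$$\sum_{i>j}p_i(u)\le\sum_{i>j}\binom\ell ie^{-iu}\le2^\ell e^{-(j+1)u}\le2^\ell\Phi.$$
In region $\ell$ no rank $i\le\ell$ is rejected. For $u>u_0$ we use $\sum_ip_i(u)=\ell e^{-u}$. By Eq. (3), the expected number of top-$\ell$ elements rejected is at most
$$(\ell+2^\ell u_0)e^{-u_0}<2^\ell k\,e^{-k/\kappa_\ell}.$$
The strict inequality leaves room for the idealization. ∎

### 3.2 A Matching Impossibility Result

**Theorem 3.2.** *There is an absolute $C$ such that $\varepsilon(\ell,k)\ge(2k)^{-C\ell}e^{-k/\kappa_\ell}$ for all $k\ge\ell\ge1$.*

We keep the instance $[N]$ and the notation of Section 2.3, and define a biased law $Q$. Put
$$x_1=\frac{k+\ell+1}{c_1},\qquad x_{j+1}=x_j\,\frac{c_j-\mu_j}{c_{j+1}-\mu_j}\quad(1\le j<\ell),\qquad x_{\ell+1}=0.$$
This sequence is decreasing. *Phase $j$* consists of the depths in $(1+x_{j+1},1+x_j]$. During phase $j$, clocks $1,\dots,j$ have rate $e^{\theta_j}$ under $Q$, and their rings are *marked*. All other rates are 1.

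The expected number of marked rings in phase $j$ is
$$n_j=\mu_j(x_j-x_{j+1})=c_jx_j-c_{j+1}x_{j+1},$$
where the last term is read as 0 for $j=\ell$. Hence $\sum_jn_j=k+\ell+1\le3k$.

Let $d_j(u)$ be the length of the part of phase $j$ deeper than $u$, and let $K_j(u)$ be the number of marked rings in that part. The likelihood ratio $Z(u)=dQ/dP$ of $\Pi_{>u}$ satisfies
$$\ln Z(u)=\sum_j\big(\theta_jK_j(u)-(\mu_j-j)d_j(u)\big).$$
Let $g(u)$ be the same sum with each $K_j(u)$ replaced by its mean $\mu_jd_j(u)$.

**Lemma 3.3.** *If $u$ is in phase $j$ and $i\le j$, then $e^{g(u)}\le e^{x_1+\ell}p_i(u)$.*

*Proof.* By Eq. (5), a completed phase $j$ contributes to $g$ the amount
$$\theta_j(c_jx_j-c_{j+1}x_{j+1})-(\mu_j-j)(x_j-x_{j+1})=jx_j-(j+1)x_{j+1}.$$
So $g(1+x_j)=x_1-jx_j$. On phase $j$, the function $g(u)+j(u-1)$ is affine, with endpoint values $x_1$ and $x_1-x_{j+1}$. Therefore $g(u)\le x_1+\ell-ju$. Finally, $p_i(u)\ge e^{-iu}\ge e^{-ju}$. ∎

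**Lemma 3.4.** *With $Q$-probability at least $(8k)^{-2\ell}$, there are more than $k$ marked rings and $Z(u)\le e^{g(u)+1}$ for all $u$.*

*Proof.* It suffices that each phase $j$ has exactly $\lfloor n_j\rfloor$ marked rings and satisfies $K_j(u)\le\mu_jd_j(u)+1$ throughout. Then there are at least $k+1$ marked rings. Completed phases contribute no more to $\ln Z$ than to $g$, and the current phase contributes at most $\theta_j\le1$ more.

Rescale a phase to a rate-1 Poisson process on $[0,\nu]$, where $\nu=n_j$. Its number of points is at most $2\nu$ with probability at least $1/2$. So the mode $q=\lfloor\nu\rfloor$ has probability at least $1/(4\nu+2)$.

Condition on there being $q\ge1$ points. We use the cyclic shift argument of [DM47]. Extend the points periodically, and let $X(y)$ be the number of points in $(0,y]$ minus $qy/\nu$. On an interval of length $\nu/q$ starting at a maximizer of $X$, the function $X$ is within 1 of its maximum. If the origin is moved into this interval, every initial segment of length $y$ has at most $qy/\nu+1\le y+1$ points. The law of the points is invariant under rotation, so this property has conditional probability at least $1/q$. For $q=0$ it is automatic.

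Each phase therefore succeeds with probability at least $1/(4(n_j+1)^2)\ge(8k)^{-2}$, independently of the others. ∎

*Proof of Theorem 3.2.* Let $\delta=(8k)^{-2\ell}/(6k)$, take $M$ and $\gamma$ as in Lemma 2.5, and let $N=\lceil3Me^{1+x_1}\rceil$.

The algorithm accepts at most $k$ elements on every input, including inputs drawn from $Q$. So on the event of Lemma 3.4, some marked ring $(i,u)$ is wasted and has $Z(u)\le e^{g(u)+1}$. Define
$$F_{i,u}(S)=\mathbb E_Q\Big[f(i,u,S,\Pi_{>u})\,\mathbf 1\big[Z(u)\le e^{g(u)+1}\big]\Big]\in[0,1].$$
By Eq. (2) and the independence of $S(u)$ and $\Pi_{>u}$,
$$(8k)^{-2\ell}\le\sum_{j\le\ell}\int_{\text{phase }j}\ \sum_{i\le j}e^{\theta_j}\,\mathbb E_QF_{i,u}(S(u))\,du.\tag{6}$$

Changing measure on $\Pi_{>u}$ and applying Lemma 3.3 gives, for each fixed $S$,
$$F_{i,u}(S)\le e^{x_1+\ell+1}\,p_i(u)\,\mathbb E_Pf(i,u,S,\Pi_{>u}).$$
All phases have $u\ge1$, so Lemma 2.5(b) changes measure on $S(u)$:
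$$\mathbb E_QF_{i,u}(S(u))\le\delta+e^{6M+x_1+\ell+1}\,p_i(u)\,\mathbb E_P\big[f(i,u,S(u),\Pi_{>u})\,\mathbf 1_{\rm sep}\big].$$
Substituting into Eq. (6) and using Lemma 2.4,
$$(8k)^{-2\ell}\le3k\delta+e^{6M+x_1+\ell+2}\cdot\frac{2\ell^2L^2\alpha}{\gamma^2}.$$
The term $3k\delta$ is half of the left side. Both $M$ and $\ln(1/\gamma)$ are $O(\ell\ln2k)$, while $L=O(k)$ and $x_1=k/\kappa_\ell+O(\ell)$. Hence $\alpha\ge(2k)^{-C\ell}e^{-k/\kappa_\ell}$. Apply Lemma 2.1(b). ∎

*Proof of Theorem 1.2.* The bounds on $\varepsilon(\ell,k)$ follow from Theorems 3.1 and 3.2. It remains to estimate $\kappa_\ell$.

For $j\ge1$ put $y_j=c_j/j=e^{\theta_j}/\theta_j$, so that $y_\ell=e$ and $y_1=\kappa_\ell$. By Eq. (5), $c_{j+1}-c_j=1/\theta_j$, which rearranges to
$$y_j-y_{j+1}=\frac1{j+1}\cdot\frac{e^{\theta_j}-1}{\theta_j}\in(0,1).$$
Since $\theta_j=1/y_j+O(y_j^{-2})$, we obtain
$$\frac1{j+1}=(y_j-y_{j+1})\left(1-\frac1{2y_j}+O(y_j^{-2})\right).$$
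Sum over $1\le j<\ell$. The right side is a Riemann sum over $[e,\kappa_\ell]$ with steps below 1, so $H=\kappa_\ell-\frac12\ln\kappa_\ell+O(1)$. This gives $\kappa_\ell=\ln\ell+\frac12\ln\ln\ell+O(1)$. ∎

## 4 Implications for Overbooking Policies

**The number of returns.** Inverting Theorem 1.1 tells a designer how much to overbook.

**Corollary 4.1.** *For every $\ell$ and every $s$ above an absolute constant, the least number of returns that guarantees loss at most $e^{-s}/\sqrt\ell$ for all $n$ is $\Theta(\sqrt{\ell s}+s\ln2\ell)$.*

**Tracking the capacity.** A *time-threshold rule* is the algorithm of Section 2.2 with arbitrary fixed depths $b_1\ge\dots\ge b_\ell$. These rules are the timed form of the family in [EFN18]. Theorem 2.2 shows that they attain the leading term $\ln\ell$ of $\kappa_\ell$. For large $\ell$ we have $\kappa_\ell<H+\sqrt{2H}$, so by the next statement they cannot attain the exact exponent.

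**Proposition 4.2.** *Fix $\ell$. If a time-threshold rule has loss at most $e^{-s}$ on every instance, then $k\ge(H+\sqrt{2H}-o(1))\,s$ as $s\to\infty$.*

*Proof.* Consider an instance with $j\le\ell$ distinct values in $[1,2]$. With probability $e^{-jb_j}/j$, all of them are deeper than $b_j$ and the smallest arrives last, in which case it is rejected. So $e^{-jb_j}/(2j^2)\le e^{-s}$, that is, $b_j\ge s/j-O(1)$.

Next take one dominant value and many tiny distinct ones. As their number tends to infinity, the number that qualify before time $1/2$ dominates $\mathrm{Poi}(\mu)$ with $\mu=sH-O(1)$. The dominant value arrives after time $1/2$ with probability $1/2$. Hence $\Pr[\mathrm{Poi}(\mu)\ge k]\le4e^{-s}$, which forces $k>\mu$ for large $s$. By Stirling's formula,
$$4e^{-s}\ge\Pr[\mathrm{Poi}(\mu)=k]\ge\frac1{e\sqrt k}\,e^{-(k-\mu)^2/(2\mu)}.$$
If $k\ge3sH$ we are done. Otherwise $\ln k=o(s)$, so $(k-\mu)^2\ge(2-o(1))Hs^2$. ∎

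## References

- [ASS19] S. Agrawal, M. Shadravan, C. Stein. Submodular secretary problem with shortlists. *ITCS*, 2019. arXiv:1809.05082.
- [BJS14] N. Buchbinder, K. Jain, M. Singh. Secretary problems via linear programming. *Math. Oper. Res.* 39, 2014.
- [BLSV25] K. Bérczi, V. Livanos, J. A. Soto, V. Verdugo. Matroid secretary via labeling schemes. *IPCO*, 2025.
- [CCJ15] T.-H. H. Chan, F. Chen, S. H.-C. Jiang. Revealing optimal thresholds for generalized secretary problem via continuous LP. *SODA*, 2015.
- [DM47] A. Dvoretzky, T. Motzkin. A problem of arrangements. *Duke Math. J.* 14, 1947.
- [EFN18] T. Ezra, M. Feldman, I. Nehama. Prophets and secretaries with overbooking. *EC*, 2018.
- [GM66] J. P. Gilbert, F. Mosteller. Recognizing the maximum of a sequence. *J. Amer. Statist. Assoc.* 61, 1966.
- [GS76] J. Gianini, S. M. Samuels. The infinite secretary problem. *Ann. Probab.* 4, 1976.
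- [GST23] N. Gravin, E. Sun, Z. G. Tang. Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity. *FOCS*, 2023.
- [Har23] E. Harb. New prophet inequalities via Poissonization and sharding. arXiv:2307.00971, 2023.
- [Kle05] R. Kleinberg. A multiple-choice secretary algorithm with applications to online auctions. *SODA*, 2005.
- [LP18] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2018.
- [MA16] T. Matsui, K. Ano. Lower bounds for Bruss' odds problem with multiple stoppings. *Math. Oper. Res.* 41, 2016.
- [MS77] F. J. MacWilliams, N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.
- [MSM85] S. Moran, M. Snir, U. Manber. Applications of Ramsey's theorem to decision tree complexity. *J. ACM* 32, 1985.
- [OS26] M. Ortiz-Angel, J. A. Soto. The multiple-choice matroid secretary problem. arXiv:2607.15407, 2026.
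- [Pre94] J. Preater. On multiple choice secretary problems. *Math. Oper. Res.* 19, 1994.
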